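\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ps}{p^\sharp}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\title{Asymptotics of the semiparametric EM algorithm for mixtures of linear regressions: when no bandwidth gives the root-$n$ rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixtures of linear regressions with unspecified error distributions are commonly fitted by an EM-type algorithm whose M-step is a weighted kernel density estimate. The fixed points of this algorithm are studied for the Gaussian kernel and component-specific error densities. For any number of components, they are shown not to be root-$n$ consistent when one error density vanishes on an interval and another is positive. This holds simultaneously for all bandwidths $h\ge(\log n)^7/n$, all starting values and all rules for updating the slopes. Matching upper bounds are obtained for the two-component model with a known normal component. If the unknown density leaves zero like a power $a$, the error is of order $h^{(2a+2)/(a+2)}+(nh)^{-2/3}$, up to a factor $n^{o(1)}$. The best rate is thus $n^{-(2a+2)/(4a+5)}$, and for $a>0$ the mixing proportion is overestimated at this rate, although it can be estimated at the root-$n$ rate by the method of moments. If instead the unknown density is smooth and positive, the estimators of the proportion and of the error c.d.f.\ are asymptotically normal for an explicit range of bandwidths. Neither a consistent starting value nor uniqueness of the fixed point is assumed.
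\end{abstract}

\tableofcontents

\section{Introduction}

When a sample is drawn from several unobserved groups, each with its own linear regression, a finite mixture of regressions is the natural model. Since a misspecified error distribution can bias all the estimates, it is attractive to leave the errors unspecified. The model remains identifiable if the slopes are distinct and the explanatory variable ranges over an interval; see~\cite{HunYou12,KitLaa18,MaWanXuYao21}.

The standard way of fitting such semiparametric mixtures is to alternate the usual E-step with a weighted kernel density estimate. Algorithms of this kind were proposed in~\cite{BorChaVan07} for location mixtures, in~\cite{Rob07} for mixtures with a known component, in~\cite{BenChaHun09} for multivariate mixtures, and in~\cite{HunYou12} for mixtures of regressions. They are close to the smoothed EM algorithm of~\cite{Sil90}, whose link with penalized likelihood was examined in~\cite{Nyc90}. They are not derived from an objective function, and the survey~\cite{XiaYaoYan19} lists the asymptotics of the first of them as an open problem. Variants that do increase a smoothed likelihood were studied in~\cite{LevHunCha11,NguMat14,SheLevSha18}, and in~\cite{YuLiQin19} when the proportions are known.

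The same gap is stressed by Bordes, Kojadinovic and Vandekerkhove~\cite{BKV13}. For the model of~\cite{Van13}, in which one of two regressions is known, they constructed a root-$n$ consistent moment estimator. They suggested an EM-type algorithm for an extension with an unknown scale, and noted that the asymptotics of such algorithms were not known. The closest later work appears to be~\cite{MaWanXuYao21}. It gives asymptotic normality for bandwidths such that $nh^2\to\infty$ and $nh^4\to0$ when all errors share one density up to scale. That density is assumed to be compactly supported and bounded away from zero on its support, and the algorithm is assumed to converge to a unique limit near the truth.

One might therefore expect that suitable undersmoothing always gives the root-$n$ rate. The main result of this paper is that this is false when each component has its own error density. If one of these densities vanishes on an interval, as for exponential, gamma or bounded errors, and another is positive, two biases appear. Smoothing leaks mass into the interval, which calls for a small bandwidth. The algorithm also fits sampling noise in the interval, which calls for a large bandwidth. No bandwidth makes both biases $O(n^{-1/2})$. We prove this for any number of components and all fixed points at once. For the model of~\cite{BKV13}, we then find the exact exponent of the error, and we prove asymptotic normality when the unknown density is smooth and positive.

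Section~\ref{PN} describes the model and the algorithm. Section~\ref{ineq} derives an inequality that replaces the missing objective function. The asymptotic results are stated in Section~\ref{asym} and their limits are discussed in Section~\ref{conc}. The proofs are gathered in three appendices.

\section{Problem and notation}
\label{PN}

Let $Z$, $X$ and $(\varepsilon_1,\dots,\varepsilon_K)$ be independent, with $\Pr(Z=k)=\pi_k>0$ for $k=1,\dots,K$. We observe $n$ i.i.d.\ copies $(X_i,Y_i)$ of $(X,Y)$, where
$$
Y=\beta_ZX+\varepsilon_Z .
$$
The errors are not centered: the intercepts, which cancel from the kernel step below, are included in them. If $f_k$ is the p.d.f.\ of $\varepsilon_k$ and $g_k=\pi_kf_k$, the conditional p.d.f.\ of $Y$ given $X=x$ is
$$
p(x,y)=\sum_{k=1}^Kg_k(y-\beta_kx).
$$

Let $\kappa_h$ be the $\mathcal N(0,h^2)$ density. Each fitted component is declared to be either \emph{free} or \emph{parametric}. Given weights $w_{ik}\ge0$ with $\sum_kw_{ik}=1$ and slopes $b_k$, the M-step sets $\hat\pi_k=n^{-1}\sum_iw_{ik}$ and
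\begin{equation}
\label{Mstep}
\hat g_k(z)=
\begin{cases}
n^{-1}\sum_{i=1}^nw_{ik}\,\kappa_h(z-Y_i+b_kX_i)&\text{if $k$ is free},\\
\hat\pi_k\,\sigma_k^{-1}f_k^*(z/\sigma_k)&\text{if $k$ is parametric}.
\end{cases}
\end{equation}
Here $f_k^*$ is a given Lipschitz p.d.f.\ and $\sigma_k$ belongs to a fixed compact subset of $(0,\infty)$. With $\hat p(x,y)=\sum_k\hat g_k(y-b_kx)$, the E-step is
\begin{equation}
\label{Estep}
w_{ik}=\hat g_k(Y_i-b_kX_i)/\hat p(X_i,Y_i).
\end{equation}

A \emph{fixed point} is any choice of bandwidth, slopes, scales and weights satisfying~\eqref{Mstep} and~\eqref{Estep}. No equation is imposed on $h$, $b_k$ or $\sigma_k$. The definition therefore covers data-driven bandwidths, least-squares and likelihood updates of the slopes, known components, and the unknown scale of~\cite[Section~7.1]{BKV13}. The error of a fixed point is
$$
\Delta=\max_{1\le k\le K}\left\{|b_k-\beta_k|+\sup_{t\in\R}\left|\int_{-\infty}^t(\hat g_k-g_k)\right|\right\}.
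$$
When the $f_k$ are bounded, root-$n$ consistency of the proportions, intercepts, slopes and error c.d.f.s implies $\Delta=O_P(n^{-1/2})$.

We write $P$ for the law of $(X,Y)$, $\Pn$ for the empirical measure, and $PF$, $\Pn F$ for the integrals of a function $F$. The symbol $\E_X$ denotes integration over $X$ alone. The letters $c$ and $C$ denote positive constants that may depend on the model and may change from line to line.

\section{An inequality satisfied by every fixed point}
\label{ineq}

Consider a fixed point in which component 1 is free and $\hat\pi_1>0$. Put $r=y-b_1x$, $r_i=Y_i-b_1X_i$, $w_i=w_{i1}$ and $\hat p_i=\hat p(X_i,Y_i)$. Then $w_i>0$ and
$$
\frac1n\sum_j\kappa_h(r_i-r_j)w_j=\hat p_iw_i .
$$
Expanding the square, we obtain for every $u\in\R^n$
\begin{equation}
\label{D}
D(u):=\frac1{2n^2}\sum_{i,j}\kappa_h(r_i-r_j)w_iw_j\left(\frac{u_i}{w_i}-\frac{u_j}{w_j}\right)^2
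=\frac1n\sum_i\hat p_iu_i^2-\frac1{n^2}\sum_{i,j}\kappa_h(r_i-r_j)u_iu_j .
\end{equation}
This is the ground state representation of spectral theory (see, e.g.,~\cite{FraSei08}), with the EM weights as the ground state. The Fourier transform of $\kappa_h$ takes values in $[0,1]$, so for every $\varphi\in L_2(\R)$,
$$
\frac1{n^2}\sum_{i,j}\kappa_h(r_i-r_j)u_iu_j\ge\frac2n\sum_iu_i(\kappa_h*\varphi)(r_i)-\int\varphi^2 .
$$
It follows that
\begin{equation}
\label{basic}
D(u)+\frac1n\sum_i\left\{2u_i(\kappa_h*\varphi)(r_i)-\hat p_iu_i^2\right\}\le\int\varphi^2 .
\end{equation}
Dropping $D(u)\ge0$ and optimizing in $u$ gives
\begin{equation}
\label{KKT}
\Pn\left\{(\kappa_h*\varphi)^2(r)/\hat p\right\}\le\int\varphi^2,\qquad\varphi\in L_2(\R).
\end{equation}
For $h=0$, this would be the first-order condition for maximizing the likelihood over $g_1\ge0$.

Informally,~\eqref{basic} contains both biases. A test function oscillating at scale $\ell$ can pick up sampling noise of size $(n\ell)^{-1/2}$, while smoothing changes it by only $h^2/\ell^2$. The fit must therefore respond to the noise down to the scale $\ell\asymp(nh^4)^{1/3}$. Where $g_1=0$, it can only respond by adding mass, of order $(nh)^{-2/3}$. On the other hand, $D(u)$ behaves like $h^2\int\{(\log\hat g_1)'\}^2$. A bound on it prevents $\hat g_1$ from dropping quickly to zero.

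\section{Asymptotic behavior of the estimators}
\label{asym}

\subsection{A lower bound for any number of components}

We work under the following assumptions.
\begin{enumerate}
\item[A1.] $X$ is bounded and has a p.d.f.\ $f_X$ of bounded variation.
\item[A2.] (i) The $f_k$ have bounded variation and $\beta_k\ne\beta_1$ for $k\ne1$; (ii) for some $k\neq1$, $f_k$ is bounded away from zero on compact sets; (iii) component 1 is free and $f_1$ vanishes on a compact interval $I_0$ of positive length.
\end{enumerate}
For $a\ge0$, define
$$
\gamma=\frac{2a+2}{a+2}\in[1,2),\qquad\rho_n(h)=h^\gamma+(nh)^{-2/3}.
$$
The two terms are equal at $h_*=n^{-(a+2)/(4a+5)}$, so that $\min_h\rho_n(h)\asymp n^{-(2a+2)/(4a+5)}$. Appendix~\ref{proof_lower} contains the proof of our first result.

\begin{prop}
\label{lower}
Under Assumptions A1 and A2, there is $c>0$ such that, with probability tending to one, the following holds for every fixed point with $h\ge(\log n)^7/n$.
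\begin{enumerate}
\item[(i)] $\Delta\ge c\,(\log n/n)^{1/2}$.
\item[(ii)] If, for some $z_0\in\R$, $c_0>0$ and $a\ge0$, we have $f_1=0$ on $(z_0-c_0,z_0)$ and $f_1(z)\ge c_0(z-z_0)^a$ on $(z_0,z_0+c_0)$, then
$$
\Delta\ge c\min\{1,\rho_n(h)\}\ge c\,n^{-(2a+2)/(4a+5)} .
$$
\end{enumerate}
\end{prop}

The bound holds for all fixed points on one event. It therefore applies even if the bandwidth, the slopes and the starting value are chosen with knowledge of the truth.

\subsection{The algorithm when one component is known}

From now on, we consider the model of~\cite{BKV13,Van13},
$$
p(x,y)=g_0(y-\beta_0x)+\lambda_0f^*(y),\qquad g_0=\pi_0f,\quad\lambda_0=1-\pi_0,
$$
fitted by $\hat p(x,y)=\hat g(y-bx)+(1-\hat\pi)f^*(y)$ with $\hat g$ free. Two further assumptions are made.
\begin{enumerate}
\item[A3.] $\pi_0\in(0,1)$, $\beta_0\ne0$, $f^*$ is the standard normal p.d.f., and either
$$
\text{(i) } f=\tilde f\qquad\text{or}\qquad\text{(ii) } f(z)=(z-z_0)^a\,\1(z>z_0)\,\tilde f(z)\ \text{ with } a\ge0 .
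$$
Here $\tilde f$ is positive and $C^3$, $\tilde f(z)\le Ce^{-c|z|}$, and the first three derivatives of $\log\tilde f$ grow at most polynomially.
\item[A4.] $h\asymp n^{-\tau}$ is deterministic, with $\tau\in(0,1)$, and $b$ is an estimator with $b-\beta_0=O_P(n^{-1/2})$.
\end{enumerate}
Case (i) includes normal and logistic errors. Case (ii) includes shifted gamma errors with shape $a+1$. For $b$ one may use the moment estimator of~\cite[Proposition~4.1]{BKV13}, under the non-degeneracy condition stated there.

With $h$ and $b$ held fixed, one iteration is a map $T$ from $[0,1]^n$ to itself, acting on the weights of the free component. It has the trivial fixed points $w\equiv0$ and $w\equiv1$. The other fixed points lie in $(0,1)^n$ and will be called \emph{proper}. The next statement, established in Appendix~\ref{proof_global}, shows that they govern the algorithm.

\begin{prop}
\label{global}
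Under Assumptions A1, A3 and A4, the following holds with probability tending to one. For every starting value in $(0,1)^n$, all limit points of the iterates of $T$ lie coordinatewise between two proper fixed points.
\end{prop}

Since $\hat g$ is increasing in the weights, the bounds on $\hat\pi$ and the expansions given below extend from the proper fixed points to all these limit points.

\subsection{The exact rate when the error density vanishes}

The lower bound of Proposition~\ref{lower}~(ii) has the right exponent for every bandwidth. The proof is in Appendix~\ref{proof_known}.

\begin{prop}
\label{sharp}
Suppose that Assumptions A1, A3~(ii) and A4 hold, and let $\epsilon>0$. With probability tending to one, every proper fixed point satisfies
$$
c\,\rho_n(h)\le\Delta\le n^\epsilon\rho_n(h)
$$
and, if $a>0$,
$$
n^{-\epsilon}\rho_n(h)\le\hat\pi-\pi_0\le n^\epsilon\rho_n(h).
$$
\end{prop}

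The best rate is thus $n^{-2/5}$ for exponential errors and $n^{-4/9}$ for gamma errors with shape two. With the customary bandwidth $h\asymp n^{-1/5}$, the rates are $n^{-1/5}$ and $n^{-4/15}$. For any gamma shape larger than one, $\sqrt n(\hat\pi-\pi_0)\to+\infty$ in probability for every $\tau$. This is a defect of the algorithm and not of the model, since the moment estimator of $\pi_0$ in~\cite{BKV13} is asymptotically normal at the root-$n$ rate for such errors.

\subsection{Asymptotic normality when the error density is positive}

Let $p_{\beta_0}(x,z)=g_0(z)+\lambda_0f^*(z+\beta_0x)$, and define
$$
J(z)=\E_X\{1/p_{\beta_0}(X,z)\},\qquad W(x,z)=\frac1{J(z)\,p_{\beta_0}(x,z)},
$$
so that $\E_XW(X,z)=1$. For an interval $S$, let $\psi_S(x,y)=W(x,y-\beta_0x)\,\1(y-\beta_0x\in S)$ and
$$
\nu_\pi(S)=\int_S\E_X\{W(X,z)f^*(z+\beta_0X)\}\dd z,\qquad
\nu_\beta(S)=\int_Sg_0'(z)\,\E_X\{XW(X,z)\}\dd z .
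$$
The measure $\nu_\beta$ is only used under A3~(i). For fixed $z$, $W(X,z)$ is a strictly decreasing function of the non-constant variable $f^*(z+\beta_0X)$. Their covariance is therefore negative, which gives $\nu_\pi(\R)<1$. By Jensen's inequality, $1/J\le\E_Xp_{\beta_0}$, so $P\psi_\R^2=\int1/J\le1$. Our last result is also proved in Appendix~\ref{proof_known}.

\begin{prop}
\label{normal}
Suppose that Assumptions A1, A3~(i) and A4 hold, that $f\ge c(f^*)^k$ for some real $k\ge1$, and that
$$
\frac14<\tau<\frac14+\frac1{4k}.
$$
Then, uniformly over the proper fixed points and the half-lines $S$,
\begin{align*}
\hat\pi-\pi_0&=\frac{(\Pn-P)\psi_\R+(b-\beta_0)\nu_\beta(\R)}{1-\nu_\pi(\R)}+o_P(n^{-1/2}),\\
\int_S(\hat g-g_0)&=(\Pn-P)\psi_S+(\hat\pi-\pi_0)\nu_\pi(S)+(b-\beta_0)\nu_\beta(S)+o_P(n^{-1/2}).
\end{align*}
\end{prop}

The functions $\psi_S$ form a VC class with a square integrable envelope, hence a $P$-Donsker class. If $b$ is asymptotically linear, as the moment estimator is, then $\hat\pi$, $b$ and the fitted error c.d.f.\ have a joint Gaussian limit at the root-$n$ rate. For normal errors with variance $\sigma^2$, the condition on the bandwidth reads $1/4<\tau<\{1+\min(\sigma^2,1)\}/4$.

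\section{Conclusion and possible extensions}
\label{conc}

Whether the semiparametric EM algorithm supports root-$n$ inference depends on the support of the errors. Undersmoothing works for the positive densities of Proposition~\ref{normal}. It cannot work under the assumptions of Proposition~\ref{lower}, and the method of moments is then asymptotically more accurate by an unbounded factor in the model with a known component.

Several questions remain. The lower bound covers several free components, unknown scales and updated slopes, but the upper bounds are proved only for one free component with a preliminary slope. The boundedness of $X$ is used throughout, which excludes the normal designs simulated in~\cite{BKV13}. The results concern the algorithm run to convergence and say nothing about early stopping. Finally, they do not cover a density shared by all components, as in~\cite{MaWanXuYao21}, or the smoothed likelihood variants of the algorithm.

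\appendix

\section{Proof of Proposition~\ref{lower}}
\label{proof_lower}

We first give three lemmas. The first one is standard.

\begin{lem}
\label{bern}
Let $\mathcal F$ be a class of functions bounded by $M$ that is covered by $e^H$ brackets of $L_1(P)$-size $M/n$, where $H\ge\log n$. With probability at least $1-e^{-H}$,
$$
|(\Pn-P)F|\le C\left\{(H\,PF^2/n)^{1/2}+MH/n\right\}\qquad\text{for all }F\in\mathcal F .
$$
\end{lem}

\begin{proof}
The ends of the brackets may be taken bounded by $M$. Those of a bracket containing $F$ then have second moments at most $PF^2+2M^2/n$. Apply Bernstein's inequality to each end, and take a union bound.
\end{proof}

One may take $H=C\log n$ if the class has finitely many parameters, of size at most $n^C$, which enter through $n^C$-Lipschitz functions or indicators of half-planes. Splitting such a class dyadically, one may also replace $M$ by $\|F\|_\infty+n^{-10}$. In particular, with probability tending to one, uniformly over bounded $b$, over $h\in[(\log n)^7/n,1]$ and over intervals $B$ of length $h$,
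\begin{equation}
\label{counts}
\Pn(y-bx\in B)\le Ch,\qquad\text{and}\quad\Pn(y-bx\in B)\ge ch\ \text{ if $B$ lies in a given compact set}.
\end{equation}
We work on this event. It implies $\hat p\le C$ when the slopes are bounded.

For $\varphi\ge0$, let $D_\varphi$ denote $D(u)$ with $u=\varphi(r)/\max(\hat p,p/2)$ evaluated at the data, and let
$$
\mathcal L(\varphi)=P\{\varphi^2(r)(\hat p-p)/p^2\}.
$$
We shall use the function $\Lambda$ equal to $4-4s$ on $[0,1/2]$ and to $1/s$ on $[1/2,\infty)$. It is Lipschitz, and a direct check on each interval gives
\begin{equation}
\label{Lambda}
0\le\Lambda(s)\le\min(4,1/s),\qquad
\Lambda(s)-2+s\ge\max\left[\frac{\{\Lambda(s)-1\}^2}5,\frac{(s-1)^2}{1+s}\right].
\end{equation}

\begin{lem}
\label{master}
Let $h_0\in[1/n,1]$ and $R,M\in[1,n]$. Let $\Phi$ be a deterministic set of at most $e^{C/h_0}$ nonnegative functions, supported in $[-R,R]$ and of variation at most $n^C$. Consider the fixed points with $h\in[h_0,2h_0]$, $\hat\pi_1>0$ and slopes in a given bounded set. Suppose that, for these slopes and all $\varphi\in\Phi$, we have $\varphi^2(r)/p\le M$ and $p\ge n^{-2}$ wherever $\varphi(r)>0$. With probability at least $1-1/n$, all these fixed points and all $\varphi\in\Phi$ satisfy
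\begin{equation}
\label{star}
D_\varphi+(\Pn-P)\frac{\varphi^2(r)}p\le\mathcal L(\varphi)+4\,\Pn\frac{(\varphi\,|\varphi-\kappa_h*\varphi|)(r)}p+\frac{CMR(\log n)^2}{nh}.
\end{equation}
\end{lem}

\begin{proof}
Put $s=\hat p/p$. Then $u\le2\varphi(r)/p$ and $2u\varphi(r)-\hat pu^2=\varphi^2(r)\Lambda(s)/p$. Also $\int\varphi^2=P\{\varphi^2(r)/p\}$. By~\eqref{basic}, it suffices to show that $F=\varphi^2(r)\{\Lambda(s)-1\}/p$ satisfies
$$
\Pn F\ge-\mathcal L(\varphi)-CMR(\log n)^2/(nh).
$$

Each free $\hat g_k$ is the convolution of $\kappa_{h_0}$ with a subprobability measure. By Fourier inversion, $|\hat g_k^{(j)}|\le\sqrt{j!}\,h_0^{-j-1}$. On an interval of length $h_0$, a Taylor polynomial of degree $O(\log n)$ therefore approximates $\hat g_k$ within any prescribed power of $1/n$. Discretizing the coefficients, the slopes and the remaining parameters, we see that Lemma~\ref{bern} applies to the functions $F$ with $H=CR(\log n)^2/h_0$. Hence
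$$
\Pn F\ge PF-\frac{PF^2}{5M}-\frac{CMH}n
\ge P\left[\frac{\varphi^2(r)}p\left\{\Lambda(s)-1-\frac{(\Lambda(s)-1)^2}5\right\}\right]-\frac{CMH}n .
$$
By~\eqref{Lambda}, the expression in braces is at least $1-s$.
\end{proof}

The third lemma is a Harnack inequality for the weights. Let $\mu=n^{-1}\sum_iw_i\delta_{r_i}$, and cut $\R$ into bins of length $h$. Note that $\mu(B)\le C\int_B\hat g_1$ for every bin $B$.

\begin{lem}
\label{harnack}
Let $I$ be a fixed compact interval, and suppose that $c\le\varphi\le C$ within distance one of $I$. If two bins $B,B'$ meet $I$ and their centers are at distance $d$, then
\begin{equation}
\label{H1}
\mu(B')\le C\mu(B)\exp\{C(dD_\varphi)^{1/2}/h\}.
\end{equation}
If $z_0$ is a fixed interior point of $I$, $\ell\ge2h$ is small enough and $D_\varphi\le h^2/\ell$, then
\begin{equation}
\label{H2}
\int_{z_0}^{z_0+3\ell}\hat g_1\le C\int_{z_0-2\ell}^{z_0-\ell}\hat g_1+Ce^{-c/h^2}.
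\end{equation}
\end{lem}

\begin{proof}
Let $U_B=n^{-1}\sum_{r_i\in B}u_i$ and $t_B=\mu(B)/U_B$. By~\eqref{counts}, $U_B\asymp h$ for bins meeting $I$. The Cauchy--Schwarz inequality gives $n^{-1}\sum_{r_i\in B}u_i^2/w_i\ge U_B^2/\mu(B)$. On adjacent bins $\kappa_h(r_i-r_j)\ge c/h$, so such a pair contributes to the first sum in~\eqref{D} at least
$$
\frac ch\,U_BU_{B'}\left(\frac{t_{B'}}{t_B}+\frac{t_B}{t_{B'}}-2\right)\ge ch\left(\log\frac{t_{B'}}{t_B}\right)^2 .
$$
Summing over $d/h$ consecutive pairs and applying Cauchy--Schwarz again yields~\eqref{H1}.

For~\eqref{H2}, choose a bin $B\subset[z_0-2\ell,z_0-\ell]$ with $\mu(B)\le C(h/\ell)\int_{z_0-2\ell}^{z_0-\ell}\hat g_1$. Let $z\in[z_0,z_0+3\ell]$. By~\eqref{H1}, a bin that meets $I$ and is $j$ bins away from $z$ has mass at most $C\mu(B)e^{C\sqrt j}$. The Gaussian decay of the kernel then gives $\hat g_1(z)\le C\mu(B)/h+Ce^{-c/h^2}$. It remains to integrate over $z$.
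\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{lower}]
We may restrict attention to fixed points with $\Delta$ below a small constant. The slopes are then bounded, $|b_k-b_1|\ge c$ for $k\ne1$, and $\hat g_1$ has mass at least $\pi_1/2$ on a fixed compact interval. This forces $h\le C$, and then $\mu(I)\ge\pi_1/4$ for a larger fixed compact interval $I$. We take $I$ to contain $I_0$, and $z_0$ in case (ii), in its interior. If $h\ge\bar h$ for a constant $\bar h>0$, it follows that $2\Delta\ge\int_{I_0}\hat g_1\ge c(\bar h)$. So we may assume $h\le\bar h$, with $\bar h$ small. Lemma~\ref{master} will be used on each of the $O(\log n)$ dyadic ranges of $h$, with $R$ and $M$ constant.

\emph{Step 1: the linear term.} We claim that
\begin{equation}
\label{linear}
\mathcal L(\varphi)\le C\Delta
\end{equation}
if $\varphi$ is a fixed smooth function with compact support, and also uniformly over all $\varphi$ with $0\le\varphi\le\1_{I_0}$. Since the $g_k$ have bounded variation,
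$$
\mathcal L(\varphi)=\sum_k\int(\hat g_k-g_k)\Psi_k+O(\Delta),\qquad
\Psi_k(z)=\int\frac{\varphi^2\{z+(b_k-b_1)x\}}{p(x,z+b_kx)}f_X(x)\dd x .
$$
For $k\ne1$, a change of variable gives
$$
\Psi_k(z)=\frac1{|b_k-b_1|}\int\varphi^2(s)\,G_s\!\left(\frac{s-z}{b_k-b_1}\right)\dd s,\qquad G_s(x)=\frac{f_X(x)}{p(x,s+b_1x)} .
$$
By A1 and A2, the variation of $G_s$ is bounded uniformly for $s$ in a compact set. So $\Psi_k$ has compact support and variation at most $C$, however fast $\varphi$ oscillates. Integration by parts bounds the $k$th term by $C\Delta$. The same argument applies to $k=1$ when $\varphi$ is fixed and smooth. When $\varphi\le\1_{I_0}$, the term $k=1$ is at most $C\int_{I_0}\hat g_1\le C\Delta$.

\emph{Step 2: small bandwidths.} Fix a nonzero smooth function $\varpi$ with $0\le\varpi\le\1_{(0,1)}$. For dyadic $\ell\in[1/n,C/\log n]$, choose $\lfloor|I_0|/\ell\rfloor$ translates $\varphi_j$ of $\varpi(\cdot/\ell)$, carried by disjoint open subintervals of $I_0$. Put
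$$
Z_j(b)=(\Pn-P)\{\varphi_j^2(y-bx)/p\},\qquad N(b)=\sum_j\max\{Z_j(b),0\}.
$$
We have $\E Z_j=0$, $\E Z_j^2\asymp\ell/n$ and $\E Z_j^4\le C(\ell/n)^2$. By H\"older's inequality, $\E|Z_j|\ge c(\ell/n)^{1/2}$, so $\E N(b)\ge c(n\ell)^{-1/2}$. Changing one observation changes $N(b)$ by at most $C/n$. The bounded differences inequality therefore gives $\Pr\{N(b)\le\E N(b)/2\}\le e^{-c/\ell}$.

The function $N$ is $(C/\ell)$-Lipschitz, so a grid of $C/\ell$ points suffices to control it on the range $|b-\beta_1|\le(n\ell)^{-1/2}$. The sum of $C\ell^{-1}e^{-c/\ell}$ over our values of $\ell$ tends to zero. Hence, with probability tending to one, $N(b)\ge c(n\ell)^{-1/2}$ for all these $\ell$ and $b$.

Suppose now that $nh^4\le(\log n)^{-3}$. Choose $\ell$ dyadic with $C_1\le\ell/(nh^4)^{1/3}<2C_1$, where $C_1$ is a large constant. Then
$$
\ell\ge h,\qquad(n\ell)^{-1/2}\asymp(nh)^{-2/3},\qquad h^2/\ell^2\le C_1^{-3/2}(n\ell)^{-1/2}.
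$$
Let $\varphi$ be the sum of those $\varphi_j$ for which $Z_j(b_1)>0$. It belongs to a deterministic set of at most $e^{C/h}$ functions, and $|\varphi-\kappa_h*\varphi|\le Ch^2/\ell^2$. If $|b_1-\beta_1|\le(n\ell)^{-1/2}$, then~\eqref{star} gives
$$
c(n\ell)^{-1/2}\le\mathcal L(\varphi)+Ch^2/\ell^2+C(\log n)^2/(nh).
$$
Since $C_1$ is large and $nh\ge(\log n)^7$, the last two terms can be absorbed, and
\begin{equation}
\label{noise}
\mathcal L(\varphi)\ge c(nh)^{-2/3}\qquad\text{for some $\varphi$ with }0\le\varphi\le\1_{I_0}.
\end{equation}
By~\eqref{linear}, $\Delta\ge c(nh)^{-2/3}$. The same bound is immediate if $|b_1-\beta_1|>(n\ell)^{-1/2}$. This proves (i) when $nh^4\le(\log n)^{-3}$, and (ii) when $h\le h_*$.

\emph{Step 3: large bandwidths.} Fix a smooth $\varphi\geq0$ with compact support, equal to one within distance one of $I$. The functions $\varphi^2(y-bx)/p$ are uniformly Lipschitz in $b$, so they form a Donsker class. By~\eqref{star} and~\eqref{linear}, uniformly over the fixed points,
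\begin{equation}
\label{Dup}
D_\varphi\le C\left\{\Delta+h^2+(\log n)^2/(nh)\right\}+O_P(n^{-1/2}).
\end{equation}

To finish (i), let $nh^4>(\log n)^{-3}$, so that $h^2(\log n)^2\ge(\log n/n)^{1/2}$. We may assume $\Delta\le n^{-1/4}$. Some bin in $I_0$ has $\mu$-mass at most $Ch\Delta$, and some bin meeting $I$ has $\mu$-mass at least $ch$. By~\eqref{H1}, $D_\varphi\ge ch^2(\log n)^2$. All terms in~\eqref{Dup} other than $\Delta$ are of smaller order, so $\Delta\ge ch^2(\log n)^2$.

To finish (ii), let $h_*\le h\le\bar h$ and suppose that $\Delta\le c_1h^\gamma$. Put $\ell=2h^{2/(a+2)}\ge2h$, so that $h^2/\ell=h^\gamma/2$. If $c_1$ and $\bar h$ are small,~\eqref{Dup} gives $D_\varphi\le h^2/\ell$. Then~\eqref{H2} yields
$$
c\ell^{a+1}-2\Delta\le C\Delta+Ce^{-c/h^2}.
$$
As $\ell^{a+1}\ge h^\gamma$, this is impossible for small $c_1$ and $\bar h$. Hence $\Delta>c_1h^\gamma\ge c_1\rho_n(h)/2$.
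\end{proof}

\section{Proof of Proposition~\ref{global}}
\label{proof_global}

In this appendix and the next, A1, A3 and A4 are in force. The three lemmas of Appendix~\ref{proof_lower} remain available, since they do not use the vanishing of $f_1$. We write
$$
\theta=\hat\pi-\pi_0,\qquad\delta=b-\beta_0,\qquad A(x,z)=f^*(z+bx),\qquad p_b(x,z)=g_0(z+\delta x)+\lambda_0A(x,z).
$$
For a fixed value of $b$, $p_b(x,\cdot)$ is the conditional p.d.f.\ of $r=y-bx$.

The notation $U\prec V$, or $U=O_\prec(V)$, means that $|U|\le n^{o(1)}V$, uniformly in all variables, on an event of probability tending to one. We write $U\approx V$ if $U\prec V$ and $V\prec U$. We may assume that $|\delta|\le n^{-1/2}\log n$. All bounds below are uniform over this range, so the dependence of $b$ on the data is harmless.

Under A3~(ii), modify $\tilde f$ to the left of $z_0$ so that $\tilde f\le Cf^*$ there. In both cases, put $\ps=f^*+\tilde f$ and $R=C_0\log n$. For $C_0$ large, all residuals lie in $[-R/2,R/2]$ with probability tending to one, and $\ps$, $p_b$ and their integrals are at most $n^{-3}$ outside this interval. The ratio $A/f^*$ is between $e^{-C(1+|z|)}$ and $e^{C(1+|z|)}$, and both functions are below $n^{-2}$ unless $|z|\le C\sqrt{\log n}$. Therefore, for $|z|\le2R$,
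\begin{equation}
\label{comp}
A+n^{-2}\approx f^*+n^{-2},\qquad p_b+n^{-2}\approx\ps+n^{-2}.
\end{equation}

\begin{lem}
\label{apriori}
There is $c_*>0$ such that the following holds with probability tending to one. Let $\hat g$ be the convolution of $\kappa_h$ with a measure of mass $\hat\pi\in[0,1]$, and let $\hat p=\hat g(r)+(1-\hat\pi)f^*(y)$. If $\hat p$ satisfies~\eqref{KKT} and $\Pn\{f^*(y)/\hat p\}\le1$, then
$$
P|\hat p/p-1|+|\theta|\le n^{-c_*}.
$$
This applies to every proper fixed point.
\end{lem}

\begin{proof}
Let $\tilde p=(\kappa_h*\sqrt{g_0})^2(r)+\lambda_0f^*(y)$. The hypotheses give $\Pn(\tilde p/\hat p)\le1$. Since $g_0$ has bounded variation, $\|\kappa_h*\sqrt{g_0}-\sqrt{g_0}\|_2^2\le Ch$, and so $P|\tilde p/p-1|\le n^{-c}$. With $s=\hat p/p$,~\eqref{Lambda} implies
$$
\Lambda(s)\le\tilde p/\hat p+4\max(1-\tilde p/p,0).
$$
The functions $\Lambda(s)$ and $\max(1-\tilde p/p,0)$ are bounded, and the set $\{|y|\le R,\ p\ge n^{-2}\}$ has probability $1-o(1/n)$. As in the proof of Lemma~\ref{master}, Lemma~\ref{bern} applies to them with $H\prec1/h$. We obtain $P\Lambda(s)\le1+n^{-c}$. Since $Ps=1$,~\eqref{Lambda} and the Cauchy--Schwarz inequality give $(P|s-1|)^2\le2n^{-c}$.

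Next, $\hat p(x,z+bx)-p_b(x,z)=\hat g(z)-g_0(z+\delta x)-\theta A(x,z)$. Taking differences between two independent copies $X$ and $X'$ eliminates $\hat g$ and yields
$$
|\theta|\int\E_{X,X'}|A(X,z)-A(X',z)|\dd z\le2P|s-1|+C|\delta| .
$$
The integral is bounded away from zero because $\beta_0\ne0$. Finally, at a proper fixed point, averaging $1-w_i=(1-\hat\pi)f^*(Y_i)/\hat p_i$ gives $\Pn\{f^*(y)/\hat p\}=1$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{global}]
The map $T$ is smooth and preserves the coordinatewise order. Its derivative at $0$ is the positive matrix with entries $\kappa_h(r_i-r_j)/\{nf^*(Y_i)\}$. Suppose that its largest eigenvalue is at most one. Then the right-hand side of~\eqref{D} is nonnegative for $\hat p=f^*(y)$, so~\eqref{KKT} holds for this $\hat p$. Lemma~\ref{apriori} gives $\pi_0\le n^{-c_*}$, which is false for large $n$. The eigenvalue thus exceeds one, and its positive eigenvector $v$ satisfies $T(tv)\ge tv$ for small $t>0$.

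The fixed point $w\equiv1$ satisfies~\eqref{KKT}. By Lemma~\ref{apriori}, the corresponding numbers $v_i'=f^*(Y_i)/\hat p_i$ must have mean $\bar v'>1$. Since $1-T(1-tv')=t\bar v'v'+O(t^2)$, we get $T(1-tv')\le1-tv'$ for small $t>0$.

Any starting value in $(0,1)^n$ lies between $tv$ and $1-tv'$ for small $t$. The iterates of these two vectors are monotone, stay between them, and enclose the iterates of the starting value. Their limits are proper fixed points.
\end{proof}

\section{Proofs of Propositions~\ref{sharp} and~\ref{normal}}
\label{proof_known}

Both results follow from a lower and an upper bound on integrals of $\hat g-g_0$. These hold uniformly over the proper fixed points. We abbreviate $\rho_n(h)$ by $\rho$. We also use the cutoff $\chi_n=\chi\{\log(n\ps)\}$, where $\chi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. By~\eqref{comp}, $\int(1-\chi_n^2)\E_Xp_{\beta_0}\prec1/n$. Hence, using Markov's inequality,
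\begin{equation}
\label{tail}
\int(1-\chi_n^2)g_0\prec1/n,\qquad(\Pn+P)\left[\{1-\chi_n^2(y-\beta_0x)\}\psi_\R\right]\prec1/n .
\end{equation}

\begin{lem}
\label{below}
Let $\ell\in[h,1]$ and let $\varsigma:\R\to[0,1]$ be a deterministic $C^2$ function with $|\varsigma'|\le C/\ell$ and $|\varsigma''|\le C/\ell^2$. Suppose that $\varsigma'$ vanishes outside an interval of length $C\ell$ contained in a fixed compact set. Put $\varphi=\varsigma\chi_nJ^{-1/2}$. Under A3~(ii),
\begin{equation}
\label{below1}
\int\varsigma^2(\hat g-g_0)\ge D_\varphi+\theta\int\varsigma^2\dd\nu_\pi-o(|\theta|)-O_\prec\left(n^{-1/2}+\frac{h^2}\ell+h^{1+a}+\frac1{nh}\right).
\end{equation}
Under the assumptions of Proposition~\ref{normal},
\begin{equation}
\label{below2}
\theta\ge\theta\nu_\pi(\R)+\delta\nu_\beta(\R)+(\Pn-P)\psi_\R-o(|\theta|)-o_P(n^{-1/2}).
\end{equation}
\end{lem}

\begin{proof}
For~\eqref{below2} we take $\varsigma\equiv1$ and $\ell=1$. On the support of $\chi_n$ we have $p_b\approx1/J\approx\ps\ge1/n$. Lemma~\ref{master} thus applies with $M,R\prec1$, and the last term of~\eqref{star} is $O_\prec\{1/(nh)\}$.

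Consider the smoothing term in~\eqref{star}. Away from $z_0$ and from the support of $\varsigma'$, we have $\varphi,\varphi''\prec\sqrt{\ps}$, which gives a contribution $O_\prec(h^2)$. Within $h\log n$ of the support of $\varsigma'$, there is an additional term $O_\prec(h^2/\ell^2)$. By~\eqref{counts}, it contributes $O_\prec(h^2/\ell)$. Under A3~(ii), $J^{-1/2}$ is a smooth function of $(z,g_0(z))$ near $z_0$. This adds $O_\prec\{h^2(h+|z-z_0|)^{a-2}\}$ to $|\varphi-\kappa_h*\varphi|$ there, and contributes $O_\prec(h^{1+a}+h^2)$ by~\eqref{counts}.

Next,
$$
\mathcal L(\varphi)=\int\varsigma^2\chi_n^2\,\E_X\left[W\,\frac{p_{\beta_0}}{p_b}\left\{\hat g(z)-g_0(z+\delta X)-\theta A\right\}\right]\dd z .
$$
Under A3~(i), $W\prec1$ and $p_{\beta_0}/p_b-1\prec n^{-1/2}$ on the support of $\chi_n$. By Lemma~\ref{apriori}, deleting the factor $p_{\beta_0}/p_b$ costs $o(n^{-1/2})$. Under A3~(ii), the same is true outside a fixed neighborhood of $z_0$. Inside it, $\hat p$ and $1/p_b$ are bounded, and the cost is $O(|\delta|)$ by bounded variation. Using $\E_XW=1$, $\hat g\ge0$ and~\eqref{tail}, we find
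$$
\mathcal L(\varphi)\le\int\varsigma^2(\hat g-g_0)-\theta\int\varsigma^2\dd\nu_\pi+o(|\theta|)+
\begin{cases}
-\delta\nu_\beta(\R)+o_P(n^{-1/2})&\text{under A3~(i)},\\
O_\prec(n^{-1/2})&\text{under A3~(ii)}.
\end{cases}
$$

Finally, $(\Pn-P)\{\varphi^2(r)/p\}\prec n^{-1/2}$ by Lemma~\ref{bern}. This proves~\eqref{below1}. Under A3~(i), $\varphi^2(r)/p$ differs from $\chi_n^2(y-\beta_0x)\psi_\R$ by $O_\prec(n^{-1/2})$ uniformly. By Lemma~\ref{bern} and~\eqref{tail}, the empirical term equals $(\Pn-P)\psi_\R+o_P(n^{-1/2})$. Since $1/4<\tau<1/2$ and $\int(\hat g-g_0)=\theta$, we obtain~\eqref{below2}.
\end{proof}

The upper bound is obtained from a random supersolution of the fixed point equation. Comparison with supersolutions is classical for concave monotone maps~\cite{Kra64}, and the fixed point equation with a given proportion was studied in~\cite{Rob07}. We cancel the noise by an exponential factor, a device used for the parabolic Anderson model in~\cite{HaiLab15}.

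\begin{lem}
\label{above}
Let $\theta'=\max(\theta,-n^{-1/2}\log n)$. Under A3~(ii), for every $\epsilon>0$, with probability tending to one and uniformly over intervals $S$,
\begin{equation}
\label{above1}
\int_S(\hat g-g_0)\le\theta'\nu_\pi(S)+o(|\theta'|)+n^\epsilon\rho .
\end{equation}
Under the assumptions of Proposition~\ref{normal}, uniformly over intervals $S$,
\begin{equation}
\label{above2}
\int_S(\hat g-g_0)\le\theta'\nu_\pi(S)+\delta\nu_\beta(S)+(\Pn-P)\psi_S+o(|\theta'|)+o_P(n^{-1/2}).
\end{equation}
\end{lem}

\begin{proof}
Fix a sufficiently small $\epsilon>0$. We treat $b$ and $\theta'\in[-n^{-1/2}\log n,n^{-c_*}]$ as parameters. Lemma~\ref{bern} is always used with $H=C\log n$, uniformly in these parameters. Pointwise bounds are meant for $|z|\le2R$ in Step~1 and for $|z|\le R+1$ in Step~2.

\emph{Step 1: a deterministic majorant.} Under A3~(i), put $\ell=1$, $L\equiv1$ and $g_+=g_0$. Under A3~(ii), put
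$$
\ell=n^\epsilon\rho^{1/(a+1)},\qquad L(z)=\left\{\frac{\ell^2+(z-z_0)^2}{1+(z-z_0)^2}\right\}^{1/2},\qquad
g_+(z)=\pi_0\tilde f(z)\,\ell^a\,\Omega\!\left(\frac{z-z_0}\ell\right).
$$
Here $\Omega$ is a fixed smooth positive function with $\Omega(v)=v^{-2}$ for $v\le-1$, $\Omega(v)\ge v^a$ for $v>0$, and $\Omega(v)=v^a$ for $v\ge2$. In both cases $g_+\ge g_0$ and $n^\epsilon\max(h,n^{-1/2})\le\ell\le L\le1$. Define
\begin{gather*}
\omega=\frac{g_+}{\ps}+(nh\ps)^{-2/3},\qquad Q_1=\theta'^2+\frac{h^2+n^{-1}}{L^2},\qquad
\eta=n^\epsilon\left(\ps Q_1+\frac{1+\omega^{-1/2}}{nh}\right),\\
q=g_++\eta+\lambda_0A,\qquad J_n=\E_X(1/q),\qquad
\Gamma_\pi=\frac{\E_X(A/q)}{J_n},\qquad\Gamma_\beta=g_+'\,\frac{\E_X(X/q)}{J_n},\\
\bar g=g_++\eta+\theta'\Gamma_\pi+\delta\Gamma_\beta,\qquad m=\bar gJ_n,\qquad Q=Q_1+\frac{J_n}{nh\sqrt m}.
\end{gather*}
The function $\eta$ is a safety margin, and $Q$ will bound all second-order terms.

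Since $\eta\ge1/n$,~\eqref{comp} gives $q\approx1/J_n\approx\ps+\eta$. Distinguishing which term of $\omega$ is larger, we see that
$$
(g_++\eta)/\ps\ge g_+/\ps+(nh\ps)^{-1}\omega^{-1/2}\ge c\,\omega\ge c(nh)^{-2/3}.
$$
Also $\eta/\ps\ge n^\epsilon h^2$. The geometric mean of these bounds, with weights $3/4$ and $1/4$, gives $g_++\eta\ge cn^{\epsilon/4-1/2}\ps$. Now $\Gamma_\pi\prec\ps+n^{-2}$ and $\Gamma_\beta\prec g_+/L$. Thus $\delta\Gamma_\beta$, and $\theta'\Gamma_\pi$ when it is negative, are $o(g_++\eta)$. Hence $\bar g\ge(g_++\eta)/2$. Since $m=\E_X\{(g_++\eta+\theta'A+\delta Xg_+')/q\}$, it follows that
$$
\eta J_n/2\le m\le3/2,\qquad\min(1,\omega)\prec m .
$$
We have $\eta J_n\approx\min(1,\eta/\ps)$, $Q_1\le Cn^{-\epsilon}\min(1,\eta/\ps)$ and $1/(nh\sqrt m)\prec n^{-\epsilon}\eta$. Therefore
\begin{equation}
\label{margin}
Q\prec n^{-\epsilon}\eta J_n\le2n^{-\epsilon}m .
\end{equation}

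Call a positive function $G$ \emph{tame} if $G'\prec G/L$ and $G''\prec G/L^2$. Tameness is preserved by sums, products, powers and averaging over $X$. By A3, the functions $\ps$, $g_+$, $L$, $A$, $\eta$, $q$, $J_n$ and $\Gamma_\pi$ are tame. The $i$th derivative of $\Gamma_\beta$ is $O_\prec(g_+/L^{i+1})$ for $i\le2$, so $\bar g$, $m$ and $Q$ are tame too. A tame function changes by a factor $1+O(n^{-\epsilon/4})$ over a distance $n^{-\epsilon/3}L$. Finally, a Taylor expansion of $g_+(z+\delta x)$ gives
\begin{equation}
\label{pbq}
p_b\le q+\delta xg_+'-\eta/2\le2q .
\end{equation}

\emph{Step 2: a random correction.} For $j\ge1$, define
$$
\xi_j(z)=(\Pn-P)\frac{\kappa_{h\sqrt j}(z-r)}{q(x,r)},\qquad\zeta=\sum_{j\ge1}(1-m)^{j-1}\xi_j .
$$
For $i\le2$, the $i$th derivative of $(1-m)^j$ is $O_\prec(L^{-i}e^{-cjm})$. Since $m\ge c/n$, the terms with $j>(\log n)^2/m$ contribute less than any power of $1/n$, and we ignore them. For the other terms, the kernel is negligible beyond the distance $h\sqrt j\log n$, which is at most $n^{-\epsilon/3}L$ by~\eqref{margin}. Lemma~\ref{bern},~\eqref{pbq} and the bound $J_n/(nh)\prec1$ then give
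$$
|\xi_j|+h\sqrt j\,|\xi_j'|\prec\{J_n/(nh)\}^{1/2}j^{-1/4}.
$$
Summing against $e^{-cjm}$, we obtain
\begin{equation}
\label{zeta}
\sum_je^{-cjm}|\xi_j|\prec\sqrt{Q/m},\qquad\sum_je^{-cjm}h|\xi_j'|\prec\sqrt Q,\qquad
\zeta\prec\sqrt{Q/m}\prec n^{-\epsilon/2},\qquad h\zeta'\prec\sqrt Q .
\end{equation}
Since $\kappa_h*\xi_j=\xi_{j+1}$,
$$
\left[\xi_1+\kappa_h*\{(1-m)\zeta\}-\zeta\right](z)=\sum_j\int\kappa_h(z-s)\left[\{1-m(s)\}^j-\{1-m(z)\}^j\right]\xi_j(s)\dd s .
$$
Expand the bracket to second order and $\xi_j$ to first order around $z$. The term linear in $s-z$ integrates to zero, and the preceding bounds yield
\begin{equation}
\label{corr}
\xi_1+\kappa_h*\{(1-m)\zeta\}-\zeta\prec\frac{h^2}{L^2}\sqrt{Q/m}+\frac hL\sqrt Q\prec Q .
\end{equation}

\emph{Step 3: a supersolution.} Let $\tilde g=\bar ge^\zeta$ and
$$
\mathcal Tg(z)=\Pn\left\{\kappa_h(z-r)\frac{g(r)}{g(r)+(\lambda_0-\theta')A(x,r)}\right\}.
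$$
We claim that $\mathcal T\tilde g(z)\le\tilde g(z)$ for $|z|\le R$. Up to negligible errors, all integrals may be restricted to $|r-z|\le h\log n$. We have
$$
\frac{\mathcal T\tilde g(z)}{\tilde g(z)}=\Pn\left[\frac{\kappa_h(z-r)}{q(x,r)}V\{x,r;\zeta(r),\zeta(z)\}\right],\qquad
V(x,s;t,t_0)=\frac{\bar g(s)e^t}{\bar g(z)e^{t_0}}\cdot\frac1{1+U},
$$
where $U=\{\theta'(\Gamma_\pi-A)+\delta\Gamma_\beta+\bar g(e^t-1)\}/q$ is evaluated at $(x,s)$. For $t,t_0\prec\sqrt{Q/m}$,
$$
U\prec\sqrt Q,\qquad V(x,s;t_0,t_0)-1\prec\sqrt Q,\qquad\partial_tV\prec1 .
$$

We split $\Pn$ into $\Pn-P$ and $P$. For the first part, the dependence of $\zeta$ on the data is handled by writing, with $t_0=\zeta(z)$,
$$
V\{x,r;\zeta(r),t_0\}=1+\{V(x,r;t_0,t_0)-1\}+\int_z^r\partial_tV\{x,r;\zeta(v),t_0\}\,\zeta'(v)\dd v .
$$
The constant term gives $\xi_1(z)$. After Fubini's theorem, the other two terms involve only functions of $(x,r)$ indexed by the real parameters $(b,\theta',z,v,t,t_0)$. By Lemma~\ref{bern} and~\eqref{zeta}, they contribute $O_\prec[\{J_n/(nh)\}^{1/2}\sqrt Q]=O_\prec(Q)$. So the first part is $\xi_1(z)+O_\prec(Q)$.

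The second part is $\int\kappa_h(z-s)\,\E_X(Vp_b/q)\dd s$. Let $\iota(s)=\log\{\tilde g(s)/\tilde g(z)\}$. By~\eqref{zeta}, $\iota\prec\sqrt Q$, so $V=1+\iota-U+O_\prec(Q)\ge1/2$. The definitions of $\Gamma_\pi$ and $\Gamma_\beta$ give
$$
\E_X(U-\delta Xg_+'/q)=m(e^\zeta-1)\ge m\zeta .
$$
Together with~\eqref{pbq}, this implies
$$
\E_X(Vp_b/q)\le1+\iota-m\zeta-\eta J_n/4+O_\prec(Q).
$$
Since $\bar g$ is tame, $\int\kappa_h(z-s)\iota(s)\dd s=(\kappa_h*\zeta-\zeta)(z)+O_\prec(Q)$. By~\eqref{corr}, the second part is thus at most $1-\xi_1(z)-\eta J_n/5+O_\prec(Q)$. Adding the two parts cancels $\xi_1$, and~\eqref{margin} proves the claim.

Because $\theta\le\theta'$, the fixed point satisfies $\hat g\le\mathcal T\hat g$. Suppose that $t=\max_i\hat g(r_i)/\tilde g(r_i)>1$. Then, at every $r_i$,
$$
\hat g\le\mathcal T\hat g\le\mathcal T(t\tilde g)<t\,\mathcal T\tilde g\le t\tilde g,
$$
which is a contradiction. Hence $\hat g\le\mathcal T\tilde g\le\tilde g$ on $[-R,R]$. As $e^\zeta\le1+\zeta+\zeta^2$ and $\bar g\zeta^2\prec Q/J_n\prec n^{-\epsilon}\eta$, we conclude that
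\begin{equation}
\label{pointwise}
\hat g-g_0\le\theta'\Gamma_\pi+\delta\Gamma_\beta+\bar g\zeta+(g_+-g_0)+2\eta\qquad\text{on }[-R,R].
\end{equation}

\emph{Step 4: integration.} The mass of $\hat g$ outside $[-R,R]$ is negligible, so we integrate~\eqref{pointwise} over $S_R=S\cap[-R,R]$. First,
$$
\int_{-R}^R\eta\prec n^\epsilon\left\{\theta'^2+\frac{h^2+n^{-1}}\ell+\frac1{nh}+\frac1{nh}\int_{-R}^R\omega^{-1/2}\right\},
$$
and the contribution of $\theta'^2$ is $o(|\theta'|)$.

Under A3~(ii), we have $(h^2+n^{-1})/\ell\le2\rho$ and $\omega^{-1/2}\le(nh\ps)^{1/3}$. Moreover $\int(g_+-g_0)\le C\ell^{a+1}$. The last two terms of~\eqref{pointwise} thus contribute $o(|\theta'|)+O_\prec(n^{(a+1)\epsilon}\rho)$.

Under the assumptions of Proposition~\ref{normal}, $g_0\ge c(\ps)^k$, so
$$
\omega\ge c(\ps)^{k-1}+(nh\ps)^{-2/3}\ge c(nh)^{-2(k-1)/(3k-1)}.
$$
The same two terms then contribute $o(|\theta'|)+O_\prec[n^\epsilon\{h^2+(nh)^{-2k/(3k-1)}\}]$. By the condition on $\tau$, this is $o(|\theta'|)+o(n^{-1/2})$ for small $\epsilon$.

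Next, $q\to p_{\beta_0}$ for almost every $z$, uniformly in the parameters. By dominated convergence, $\int_{S_R}\Gamma_\pi=\nu_\pi(S)+o(1)$, and $\int_{S_R}\Gamma_\beta=\nu_\beta(S)+o(1)$ under A3~(i). Under A3~(ii), $\int|\Gamma_\beta|\le C\int|g_+'|\le C$.

It remains to treat $\int_{S_R}\bar g\zeta=(\Pn-P)\{\Xi_S(r)/q\}$, where
$$
\Xi_S(s)=\int_{S_R}\bar g(z)\sum_j\{1-m(z)\}^{j-1}\kappa_{h\sqrt j}(z-s)\dd z .
$$
As in Step~2, only $|z-s|\le n^{-\epsilon/3}L(z)$ matters. By tameness, replacing $\bar g(z)$ and $m(z)$ by their values at $s$ causes an error $O\{n^{-\epsilon/4}\bar g(s)/m(s)\}$. Since $\bar g/m=1/J_n$, the function $J_n\Xi_S$ is bounded. It equals $\1_{S_R}+O(n^{-\epsilon/4})$ at distance more than $n^{-\epsilon/4}$ from the ends of $S_R$. In particular $\Xi_S/q\prec1$, and Lemma~\ref{bern} gives $\int_{S_R}\bar g\zeta\prec n^{-1/2}$. As $\epsilon$ is arbitrarily small, this proves~\eqref{above1}.

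Under A3~(i), for a small $c>0$, we have $q/p_{\beta_0}=1+O(n^{-c})$ on $\{\ps\ge n^{-c}\}$, and $r$ falls outside this set with probability $O_\prec(n^{-c})$. Thus $\Xi_S(r)/q-\chi_n^2(y-\beta_0x)\psi_S$ is $O_\prec(1)$, and its $L_2(P)$-norm is bounded by a negative power of $n$. Lemma~\ref{bern} and~\eqref{tail} give $\int_{S_R}\bar g\zeta=(\Pn-P)\psi_S+o_P(n^{-1/2})$ uniformly in $S$. This proves~\eqref{above2}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{sharp}]
The lower bound on $\Delta$ is Proposition~\ref{lower}~(ii). Recall that $\nu_\pi(\R)<1$, and note that $h^{1+a}\le h^\gamma$. Inequality~\eqref{below1} with $\varsigma\equiv1$ gives $\theta\ge-O_\prec(\rho)$, and~\eqref{above1} with $S=\R$ gives $\theta\le Cn^\epsilon\rho$. By~\eqref{above1} again, the integrals of $\hat g-g_0$ over a half-line and over its complement are both at most $Cn^\epsilon\rho$. Their sum is $\theta$, so $\Delta\le Cn^\epsilon\rho$. As $\epsilon$ is arbitrary, both upper bounds follow.

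Now let $a>0$, so that $1+a>\gamma$. Take $\epsilon$ so small that
$$
n^{-1/2}+h^2+h^{1+a}+(nh)^{-1}\le n^{-3\epsilon}\rho\qquad\text{and}\qquad n^\epsilon h^{2/(a+2)}\to0 .
$$
We derive a contradiction from $\theta\le n^{-2\epsilon}\rho$. In that case,~\eqref{below1} with $\varsigma\equiv1$ gives, for $\varphi_0=\chi_nJ^{-1/2}$,
$$
|\theta|+D_{\varphi_0}\le Cn^{-2\epsilon}\rho .
$$
Given an interval of length $3\ell$, choose $\varsigma$ supported in it and equal to one on its middle third, such that both $\varsigma$ and $(1-\varsigma^2)^{1/2}$ satisfy the conditions of Lemma~\ref{below}. The two corresponding integrals of $\hat g-g_0$ add up to $\theta$. Applying~\eqref{below1} to each, we get
\begin{equation}
\label{local}
\int\varsigma^2(\hat g-g_0)\prec n^{-2\epsilon}\rho+h^2/\ell .
\end{equation}

Suppose first that $h\le h_*$, so that $\rho\asymp(nh)^{-2/3}$. With $\ell=1$ and $I_0=[z_0-2,z_0-1]$,~\eqref{local} gives $\int_{I_0}\hat g=o(\rho)$. Thus $\mathcal L(\varphi)\le C(\int_{I_0}\hat g+|\theta|)=o(\rho)$ whenever $0\le\varphi\le\1_{I_0}$. This contradicts~\eqref{noise}, which applies because $\delta=o(\rho)$.

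Suppose next that $h>h_*$, and take $\ell=n^\epsilon h^{2/(a+2)}$. Then $h^2/\ell\asymp n^{-\epsilon}\rho$, so $D_{\varphi_0}\le h^2/\ell$. By~\eqref{local},
$$
\int_{z_0-2\ell}^{z_0-\ell}\hat g=o(\rho),\qquad\int_{z_0}^{z_0+3\ell}\hat g\ge c\ell^{a+1}-o(\rho)\ge\rho .
$$
This contradicts~\eqref{H2}. Hence $\theta>n^{-2\epsilon}\rho$ with probability tending to one, for every small $\epsilon$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{normal}]
By~\eqref{below2}, $\theta\ge-O_P(n^{-1/2})$, so $\theta'=\theta$ with probability tending to one. Inequality~\eqref{above2} with $S=\R$ is then the reverse of~\eqref{below2}. Together they give $\theta=O_P(n^{-1/2})$ and the first expansion.

For a half-line $S$, let $E(S)$ be $\int_S(\hat g-g_0)$ minus the three leading terms of the second expansion. By~\eqref{above2}, both $E(S)$ and $E(\R\setminus S)$ are at most $o_P(n^{-1/2})$, uniformly in $S$. By the first expansion, their sum is $o_P(n^{-1/2})$. Therefore $\sup_S|E(S)|=o_P(n^{-1/2})$.
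\end{proof}

\begin{thebibliography}{99}

\bibitem{BenChaHun09}
T.~Benaglia, D.~Chauveau, and D.R. Hunter.
An EM-like algorithm for semi- and nonparametric estimation in multivariate mixtures.
\emph{Journal of Computational and Graphical Statistics}, 18:505--526, 2009.

\bibitem{BorChaVan07}
L.~Bordes, D.~Chauveau, and P.~Vandekerkhove.
A stochastic EM algorithm for a semiparametric mixture model.
\emph{Computational Statistics and Data Analysis}, 51:5429--5443, 2007.

\bibitem{BKV13}
L.~Bordes, I.~Kojadinovic, and P.~Vandekerkhove.
Semiparametric estimation of a two-component mixture of linear regressions in which one component is known.
\emph{Electronic Journal of Statistics}, 7, 2013. arXiv:1301.3473.

\bibitem{FraSei08}
R.L. Frank and R.~Seiringer.
Non-linear ground state representations and sharp Hardy inequalities.
\emph{Journal of Functional Analysis}, 255:3407--3430, 2008.

\bibitem{HaiLab15}
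M.~Hairer and C.~Labb\'e.
A simple construction of the continuum parabolic Anderson model on $\mathbf R^2$.
\emph{Electronic Communications in Probability}, 20, 2015.

\bibitem{HunYou12}
D.R. Hunter and D.S. Young.
Semiparametric mixtures of regressions.
\emph{Journal of Nonparametric Statistics}, 24:19--38, 2012.

\bibitem{KitLaa18}
Y.~Kitamura and L.~Laage.
Nonparametric analysis of finite mixtures.
arXiv:1811.02727, 2018.

\bibitem{Kra64}
M.A. Krasnosel'skii.
\emph{Positive Solutions of Operator Equations}.
Noordhoff, Groningen, 1964.

\bibitem{LevHunCha11}
M.~Levine, D.R. Hunter, and D.~Chauveau.
Maximum smoothed likelihood for multivariate mixtures.
\emph{Biometrika}, 98:403--416, 2011.

\bibitem{MaWanXuYao21}
Y.~Ma, S.~Wang, L.~Xu, and W.~Yao.
Semiparametric mixture regression with unspecified error distributions.
\emph{Test}, 30, 2021. arXiv:1811.01117.

\bibitem{NguMat14}
V.H. Nguyen and C.~Matias.
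Nonparametric estimation of the density of the alternative hypothesis in a multiple testing setup. Application to local false discovery rate estimation.
\emph{ESAIM: Probability and Statistics}, 18, 2014. arXiv:1210.1547.

\bibitem{Nyc90}
D.~Nychka.
Some properties of adding a smoothing step to the EM algorithm.
\emph{Statistics and Probability Letters}, 9:187--193, 1990.

\bibitem{Rob07}
S.~Robin, A.~Bar-Hen, J.-J. Daudin, and L.~Pierre.
A semi-parametric approach for mixture models: Application to local false discovery rate estimation.
\emph{Computational Statistics and Data Analysis}, 51:5483--5493, 2007.

\bibitem{SheLevSha18}
Z.~Shen, M.~Levine, and Z.~Shang.
An MM algorithm for estimation of a two component semiparametric density mixture with a known component.
\emph{Electronic Journal of Statistics}, 12, 2018. arXiv:1611.06575.

\bibitem{Sil90}
B.W. Silverman, M.C. Jones, J.D. Wilson, and D.W. Nychka.
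A smoothed EM approach to indirect estimation problems, with particular reference to stereology and emission tomography.
\emph{Journal of the Royal Statistical Society Series B}, 52:271--324, 1990.

\bibitem{Van13}
P.~Vandekerkhove.
Estimation of a semiparametric mixture of regressions model.
\emph{Journal of Nonparametric Statistics}, 25:181--208, 2013.

\bibitem{XiaYaoYan19}
S.~Xiang, W.~Yao, and G.~Yang.
An overview of semiparametric extensions of finite mixture models.
\emph{Statistical Science}, 34:391--404, 2019.

\bibitem{YuLiQin19}
T.~Yu, P.~Li, and J.~Qin.
Maximum smoothed likelihood component density estimation in mixture models with known mixing proportions.
\emph{Electronic Journal of Statistics}, 13, 2019. arXiv:1407.3152.

\end{thebibliography}

\end{document}
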